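# Linear Speedup without Similar Environments: The Minimax Regret of Heterogeneous Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning (FRL) promises that $N$ agents can learn $N$ times faster than one. Existing guarantees for learning each agent's optimal policy deliver this speedup when the agents' environments are nearly identical or share a model. We show that it is enough for the agents to agree on a good policy. We study online learning in $N$ arbitrary linear Markov decision processes of dimension $d$. Suppose some unknown policy is $\delta_i$-suboptimal for agent $i$. Our algorithm, FedPilot, does not know the $\delta_i$. Over $T$ episodes, its average regret against the agents' own optimal policies is

$$
d\sqrt{T/N}+\min_{0<\kappa\le1}\Big\{\frac{d^2}{\kappa}+\frac TN\sum_{i=1}^N\min(\delta_i,\kappa)\Big\},
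$$

up to logarithms and powers of the horizon. The distances between kernels and between rewards do not appear. For $T\ge Nd^2$ we prove a matching lower bound for every profile $(\delta_i)$. In particular, if all but $k$ agents share an optimal policy, the optimal speedup is $N/(k+1)$. FedPilot needs few communication rounds but exponential computation. Under a standard cryptographic assumption, no polynomial-time algorithm can guarantee any speedup from a shared optimal policy alone.

## 1 Introduction

In FRL, agents explore their own environments and cooperate through a server. Zhang, Wang, Mitra and Anderson (2024) asked whether an agent can learn its own near-optimal policy faster with help from agents in different environments. They proved that federated SARSA has mean squared error $\widetilde O(1/(NT)+\epsilon^2)$, where $\epsilon$ is the distance between the agents' kernels and rewards. This is a linear speedup when $\epsilon\lesssim(NT)^{-1/2}$. Later regret bounds have the same threshold (Labbi et al., 2025; Liang et al., 2026). Environments that close can barely be told apart with all the data of the federation.

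Applications often offer a different kind of similarity. Hospitals may have very different patients and outcomes, while the same treatment rule is best at most of them. Three obstacles stand in the way of using this.

- *Averaging models destroys the signal.* Suppose agent 1 is rewarded only in state $s$ and agent 2 only in state $s'$. Action "left" takes each agent to its rewarding state, and "right" takes it to the other one. Both prefer "left", yet the two actions are identical in the averaged MDP.
- *Exploration cannot be shared directly.* One policy visits different states in different environments, so each agent needs its own coverage. A local bias of the usual order $T^{-1/2}$ would survive averaging and cancel the speedup.
- *Disagreement is costly to detect.* If every agent checks the common policy as carefully as it would when learning alone, nothing is gained. If none checks, the exceptions suffer linear regret.

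**Table 1.** Guarantees for heterogeneous FRL. Regret is per agent. Logarithms, lower-order terms, horizon factors and tabular sizes are omitted.

| Work | Model | What the agents share | Guarantee | Polynomial time |
|---|---|---|---|---|
| Zhang et al. (2024) | linear features | $\epsilon$-close models | error $\frac1{NT}+\epsilon^2$ to a SARSA fixed point | yes |
| Labbi et al. (2025) | tabular | $\epsilon$-close models | regret $\sqrt{T/N}+\epsilon T$ | yes |
| Liang et al. (2026) | nearly linear MDP | $\epsilon$-close models, $\epsilon$ known | regret $\sqrt{d^3T/N}+d\epsilon T$ | yes |
| Woo et al. (2026) | tabular | one kernel, known rewards | regret $\sqrt{T/N}$ | yes |
| **Corollary 1** | linear MDP | an optimal policy, with $k$ unknown exceptions | regret $d\sqrt{(k+1)T/N}$ | no |
| **Corollary 2** | linear MDP | $\epsilon$-close models, $\epsilon$ unknown | regret $d\sqrt{T/N}+\min\{\epsilon T,d\sqrt T\}$ | no |

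This leads to our question:

> *When the environments are arbitrarily different, exactly how much can collaboration reduce the cost of learning each agent's own optimal policy?*

We answer it for linear MDPs. Our contributions are as follows.

- *Speedup without similar environments.* FedPilot's regret depends on heterogeneity only through the suboptimality of one policy across the agents, and it adapts to this profile (Theorem 1). It needs no ergodicity, coverage, or smoothness of policy improvement.
- *A matching lower bound for every profile.* The dependence on $N$, $T$, $d$ and the profile is optimal, even against algorithms that know the profile (Theorem 2).
- *A computational barrier.* If pseudorandom functions exist in $\mathsf{NC}^1$, polynomial-time algorithms suffer regret $\Omega(\sqrt T)$ on some populations with a shared optimal policy (Theorem 3).

## 2 Related Work

**Federated reinforcement learning.** Mangold et al. (2025) sharpened the analysis of federated SARSA and identified its limit. H. Wang et al. (2024) allow arbitrary heterogeneity and find stationary points of the average value. Zhang and Azizan (2025) and Labbi et al. (2026) adapt to unknown heterogeneity in personalized linear stochastic approximation, where there is no exploration. The closest regret bounds are in Table 1. To our knowledge, no earlier regret bound for MDPs gives a linear speedup against the agents' own optima when their unknown kernels are unrelated.

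**Multi-task learning.** Z. Wang et al. (2021) and Zhang and Wang (2021) study our notion of regret for bandits and tabular MDPs with $\epsilon$-close models. The former also treat unknown $\epsilon$, giving up the minimax rate to do so. Shared solutions are the basis of collaborative PAC learning (Blum et al., 2017) and of meta-learning across bandit tasks (Khodak et al., 2023). Malik et al. (2021) show that a shared optimal policy does not make generalization across large unstructured MDPs tractable.

**Techniques.** Linear MDPs were studied by Jin et al. (2020), and their single-agent minimax regret is $\widetilde\Theta(d\sqrt{H^3T})$ (He et al., 2023). Our upper bound draws on:

- policy elimination (Dudík et al., 2011; Wagenmaker and Jamieson, 2022);
- the known/unknown distinction of R-max (Brafman and Tennenholtz, 2002);
- the weighted-sum form of least-squares evaluation (Duan et al., 2020);
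- boosting by majority (Freund, 1995);
- random multi-scale tests from nonstationary learning (Auer et al., 2019; Wei and Luo, 2021), which we spread over agents instead of time.

The lower bounds adapt soft covering (Han and Verdú, 1993), the trade-off of Lattimore (2015), and the method of Kearns and Valiant (1994).

## 3 Preliminaries

### 3.1 Federated Protocol and Linear MDPs

There are $N$ agents, who play $T$ episodes in parallel. An episode has $H$ steps and starts in a fixed state $s_1$. The state space is standard Borel and the action space is a compact metric space.

At step $h$, in the state-action pair $x=(s,a)$, agent $i$ receives a *response* $(R,s')$. It is drawn independently from a law that depends only on $(i,h,x)$. The reward has mean $r_h^{(i)}(x)\in[0,1]$ and variance at most 1, and $s'\sim P_h^{(i)}(\cdot\mid x)$.

**Assumption 1 (Linear MDPs).** There are known measurable maps $\phi_h(s,a)\in\mathbb R^d$, continuous in $a$, such that $r_h^{(i)}$ and $P_h^{(i)}f$ are linear functions of $\phi_h$ for all $i$, $h$ and bounded measurable $f$.

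The coefficients of different agents are unrelated. Tabular MDPs satisfy the assumption with $d=|\mathcal S||\mathcal A|$.

### 3.2 Regret and Policy Heterogeneity

Let $\{\pi_\theta:\theta\in\Theta\}$ be a finite class of Markov policies, and let $V_i(\theta)$ be the value of $\pi_\theta$ for agent $i$. If agent $i$ plays $\theta_t^{(i)}$ in episode $t$, define

$$
\delta_i(\theta)=\max_{\theta'\in\Theta}V_i(\theta')-V_i(\theta),\qquad \mathrm{Reg}=\frac1N\sum_{i=1}^N\sum_{t=1}^T\delta_i(\theta^{(i)}_t).
$$

Proposition 1 supplies a class for which $\mathrm{Reg}$ is within 1 of the regret against the true optimal policies.

**Definition 1 (Policy heterogeneity).** The *gap profile* of $\theta$ is $\delta(\theta)=(\delta_1(\theta),\dots,\delta_N(\theta))$. For a profile $\delta$ and a number $C>0$, let

$$
\mathcal R_C(\delta)=\sqrt{\frac{CT}N}+\min_{0<\kappa\le1}\Big\{\frac C\kappa+\frac TN\sum_{i=1}^N\min(\delta_i,\kappa)\Big\}.
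$$

An *assignment* for a group $G\subseteq[N]$ is a vector $u\in\Theta^G$. We write $V_G(u)$ and $\delta_G(u)$ for the averages of $V_i(u_i)$ and $\delta_i(u_i)$ over $i\in G$.

## 4 Algorithm

Fix a failure probability $\beta\in(0,1)$ and a large absolute constant $c_0$. Set

$$
\iota=c_0\log(2NHT/\beta),\qquad K=\lceil6(\iota+\log(4|\Theta|))\rceil,\qquad C=2^{16}dH^4K.
$$

**Local update.** Suppose an agent holds $m$ transitions $(x_{hj},R_{hj},s'_{hj})$ for each step $h$. Put $\phi_{hj}=\phi_h(x_{hj})$, $\Lambda_h=\sum_j\phi_{hj}\phi_{hj}^\top$ and $\|z\|_h^2=z^\top\Lambda_h^\dagger z$. The *known* pairs are

$$
\mathcal K_h=\{x:\ \phi_h(x)\in\operatorname{range}\Lambda_h,\ \ \|\phi_h(x)\|_h^2\le1/(2H)\}.
$$

For a policy $\pi$, the agent runs a least-squares SARSA backup twice: pessimistically ($b=0$) and optimistically ($b=1$). Starting from $\hat v^b_{H+1}=0$,

$$
\begin{aligned}
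\hat\omega_h^b&=\Lambda_h^\dagger\sum_j\phi_{hj}\big(R_{hj}+\hat v^b_{h+1}(s'_{hj})\big),\\
\hat q_h^b(x)&=\begin{cases}\phi_h(x)^\top\hat\omega_h^b,&x\in\mathcal K_h,\\ b(H-h+1),&x\notin\mathcal K_h,\end{cases}
\qquad \hat v_h^b(s)=\mathbb E_{a\sim\pi_h(s)}\hat q_h^b(s,a).
\end{aligned}\tag{1}
$$

There is no regularization or clipping, since either would add bias. The agent also computes a variance certificate $W$. With $\psi_h(s)=\mathbb E_{a\sim\pi_h(s)}[\mathbf 1\{(s,a)\in\mathcal K_h\}\phi_h(s,a)]$ and $z_1=\psi_1(s_1)$, let

$$
w_{hj}=z_h^\top\Lambda_h^\dagger\phi_{hj},\qquad z_{h+1}=\sum_jw_{hj}\psi_{h+1}(s'_{hj}),\qquad W=\sum_{h,j}w_{hj}^2.\tag{2}
$$

**Server-side aggregation.** The routine $\mathsf{Evaluate}(G,\mathcal U,\alpha)$ takes a group of size $g$, a list $\mathcal U$ of at most $|\Theta|+1$ assignments, and an accuracy $\alpha\in(0,H]$. It sets

$$
m=\Big\lceil2^{15}dH^3\Big(\frac1{g\alpha^2}+\frac1\alpha\Big)\Big\rceil
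$$

and runs $K$ rounds, each with fresh data.

1. Let $\rho(u)\propto e^{-n(u)}$, where $n(u)$ counts the earlier rounds in which $u$ was covered (step 4).
2. For each $(h,j)\in[H]\times[m]$, the server draws an independent assignment from $\rho$. The group plays it for one episode, and each agent records only its step-$h$ transition.
3. For each $u\in\mathcal U$, agent $i$ computes $\hat v_1^0(s_1)$, $\hat v_1^1(s_1)$ and $W$ for the policy $\pi_{u_i}$. The server averages these over $G$ to get $\hat V^0(u)$, $\hat V^1(u)$ and $\bar W(u)$.
4. The assignment $u$ is *covered* if $\bar W(u)\le30dH/m$ and $\hat V^1(u)-\hat V^0(u)\le3\alpha/4$.

The output $\hat V(u)$ is the median of $\hat V^0(u)$ over the rounds in which $u$ was covered, or 0 if there are none. A single agent can run this routine without communication.

**Policy improvement.** The routine $\mathsf{Eliminate}(G,\mathcal U,\alpha)$, for $\alpha\le1$, has $\ell=\lceil\log_2(H/\alpha)\rceil$ stages. Stage $k$ sets $\eta_k=2^{\ell-k}\alpha$ and evaluates the surviving assignments to accuracy $\eta_k/8$. It discards those whose estimate is more than $\eta_k/2$ below the largest. The routine returns a map $\mathsf r:\mathcal U\to\mathcal U$. This map fixes the survivors and sends every discarded assignment to the empirical best of the last stage.

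The routine $\mathsf{Improve}(G,\mu,\kappa,\alpha)$, for $\alpha\le\kappa\le1$, improves an assignment $\mu$ in two steps.

1. In parallel, each $i\in G$ computes $\mathsf r_i=\mathsf{Eliminate}(\{i\},\Theta,\kappa)$.
2. Let $\mu'=(\mathsf r_i(\mu_i))_{i\in G}$. Let $\mathcal U$ consist of $\mu'$ and the assignments $(\mathsf r_i(\theta))_{i\in G}$ for $\theta\in\Theta$. The group computes $\mathsf r=\mathsf{Eliminate}(G,\mathcal U,\alpha)$ and returns $\mathsf r(\mu')$.

Thus each agent replaces the policies that it can see are bad for it, and the group chooses among the repaired policies.

**Pilot groups.** A smaller tolerance $\kappa$ protects unusual agents better but costs more. FedPilot tries each tolerance on a random group, using smaller groups for costlier tolerances.

> **Algorithm 1: FedPilot**
>
> Each agent $i$ runs $\mathsf{Eliminate}(\{i\},\Theta,1)$ and takes any value of the returned map as $\mu_i$.
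>
> For epochs $e=1,2,\dots$, stopping after $T$ episodes in total:
>
> 1. Set $\tau=2^{-e}$, $J=\min\{e,\lfloor\log_4N\rfloor\}$, $\kappa_j=2^j\tau$ and $\alpha_j=2^{-j}\tau$.
> 2. For $j=0,\dots,J$:
>    - Draw a uniformly random group $G_j$ of size $g_j=\lceil2^{j-J}N\rceil$. The other agents play $\mu$.
>    - Compute $\nu_j=\mathsf{Improve}(G_j,\mu,\kappa_j,\alpha_j)$.
>    - Run $\mathsf{Evaluate}(G_j,\{\mu,\nu_j\},\alpha_j)$. Level $j$ *passes* if $\hat V(\nu_j)-\hat V(\mu)\ge6\iota\alpha_j$.
> 3. Let $\hat\jmath$ be the smallest level that passes, or $J$ if none does.
> 4. Update $\mu\leftarrow\mathsf{Improve}([N],\mu,\kappa_{\hat\jmath},\alpha_J)$.

## 5 Analysis

### 5.1 Near Optimality of a Finite Class

**Proposition 1.** There is a class $\Theta_{\rm lin}$, determined by the features and by $N,H,T$, with $\log|\Theta_{\rm lin}|\le dH\log(1+4NH^2T)$ and the following property. If a group of agents has a common optimal action at every step and state, then one policy in $\Theta_{\rm lin}$ is within $1/T$ of optimal for all of them. In particular, this holds for each single agent.

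### 5.2 Regret and Linear Speedup

**Theorem 1 (Regret under arbitrary heterogeneity).** Under Assumption 1, for any finite class $\Theta$, FedPilot satisfies, with probability at least $1-\beta$,

$$
\mathrm{Reg}\le O(\iota^3)\cdot\min_{\theta\in\Theta}\mathcal R_C(\delta(\theta)),\qquad C=O\big(dH^4(\iota+\log|\Theta|)\big).
$$

It uses $O(\iota^3(\iota+\log|\Theta|))$ communication rounds.

The two corollaries concern the same algorithm, run with $\Theta_{\rm lin}$. It uses $\widetilde O(dH)$ rounds, and the regret is against each agent's true optimal policy.

**Corollary 1 (Shared policy with exceptions).** If all but $k$ agents have a common optimal action at every step and state, then

$$
\mathrm{Reg}=\widetilde O\Big(d\sqrt{H^5(k+1)T/N}+d^2H^5\Big).
$$

**Corollary 2 (Unknown model heterogeneity).** Suppose that, at every step and pair, the agents' mean rewards differ by at most $\epsilon_r$ and their kernels by at most $\epsilon_p$ in total variation. Then

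$$
\mathrm{Reg}=\widetilde O\Big(d\sqrt{H^5T/N}+\min\big\{(H\epsilon_r+H^2\epsilon_p)T,\ d\sqrt{H^5T}\big\}+d^2H^5\Big).
$$

**Linear speedup.** For $k=0$, the leading term has the same dependence on $d$, $N$ and $T$ as the optimal rate for identical environments. Yet the agents' kernels may be mutually singular. With $k$ exceptions, the speedup in sample complexity is $N/(k+1)$.

**No error floor.** Under model closeness, the heterogeneity term carries no factor of $d$. It is also capped at $d\sqrt{H^5T}$, so the regret is sublinear at every level of heterogeneity.

**Scope.** Our setting is episodic and assumes linear MDPs. Zhang et al. (2024) treat continuing tasks without that assumption, but measure the distance to a SARSA fixed point. We do not claim that the power of $H$ or the additive term is optimal. In the tabular case, our polynomial factors are larger than those of Labbi et al. (2025). Agents send no trajectories, but their messages and computation scale with $|\Theta|$.

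### 5.3 Statistical and Computational Limits

**Theorem 2 (Lower bound).** There are absolute constants $c>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $H\ge1$, there is a family of linear MDPs with common features, and a class $\Theta$ with $\log|\Theta|\le d$ that contains an optimal policy for each of them.

For $N\ge1$, $T\ge d^2$ and $\delta\in[0,H]^N$, let $\mathcal P(\delta)$ be the set of populations from this family in which some policy has gap profile at most $\delta$, after permuting the agents. Every algorithm, even one that knows $\delta$ and communicates freely, satisfies the following.

(a) Its worst-case expected regret $R$ on $\mathcal P(\delta)$ obeys

$$
R\ge c\,d\sqrt{T/N}\qquad\text{and}\qquad R+d^2\ge c\,\mathcal R_{d^2}(\delta)/\log T.
$$

(b) Suppose its expected regret on $\mathcal P(0)$ is at most $B$, where $d^2\le B\le cd\sqrt T$. Then in some population with one exception, that agent's own expected regret is at least $cd^2T/B$.

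For $T\ge Nd^2$, the first inequality in (a) absorbs the additive $d^2$. Theorem 1 with $\beta=1/(2HT)$ then shows that **the minimax regret is $\mathcal R_{d^2}(\delta)$ for every profile**, up to logarithms and powers of $H$.

Part (b) explains why we average over agents. A method that lowers the regret by a factor $\lambda$ when agents agree must raise some exception's regret by a factor of order $\lambda$.

**Theorem 3 (Computational barrier).** Suppose pseudorandom functions computable in $\mathsf{NC}^1$ exist. Then there are tabular populations, indexed by a security parameter $\lambda$, with five states, two actions, horizon $H=\mathrm{poly}(\lambda)$, and a deterministic policy that is optimal from $s_1$ for all agents, for which the following holds. For any polynomials $N(\lambda)$ and $T(\lambda)$, every algorithm with running time $\mathrm{poly}(N,T,H)$ has worst-case expected regret $\Omega(\sqrt T)$ for all large $\lambda$.

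On the same populations, Theorem 1 with the class of all deterministic policies gives $\widetilde O(\sqrt{H^5T/N}+H^5)$. The assumption follows from the hardness of factoring or of the decisional Diffie–Hellman problem (Naor and Reingold, 2004).

### 5.4 Proof Sketch

*Second-order bias.* The backups (1) are exactly unbiased for two values that bracket the true one. For a policy drawn from the sampling distribution, the bracket has expected width $O(1/m)$, while the noise has order $m^{-1/2}$. Averaging over agents therefore gives error $(Nm)^{-1/2}+m^{-1}$ (Appendix D.1).

*Boosting.* This covers most policies under $\rho$. Reweighting toward the uncovered ones covers every policy in most of the $K$ rounds. Since $\rho$ is common to the group, exploration costs only the *average* gap of the surviving policies (Appendix D.2).

*Pilots.* A tolerance $\kappa$ costs $C/\kappa$ per agent and caps every gap at $\kappa$. A pilot that passes certifies that the current assignment already loses more than this cost. A pilot that fails certifies that the current assignment is about as good as that tolerance would make it (Appendix E).

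## 6 Conclusion

We determined the minimax regret of federated learning in linear MDPs as a function of how much the agents disagree about a policy. One algorithm attains it without knowing the disagreement, however different the environments are. It remains open to find the optimal dependence on $H$, to shorten the messages, and to identify conditions weaker than model closeness under which the speedup is attainable in polynomial time.

# Appendix

## A Organization of Appendix

Appendix B contains two elementary lemmas, and Appendix C proves Proposition 1. Appendix D analyzes the subroutines. Appendices E and F prove Theorem 1 and its corollaries. Appendices G and H prove Theorems 2 and 3. All constants hidden by $O(\cdot)$ are absolute.

## B Preliminary Lemmas

**Lemma 1 (Leverage).** Let $X_1,\dots,X_m,X$ be i.i.d. in $\mathbb R^d$, and let $\Lambda=\sum_jX_jX_j^\top$ and $p=X^\top\Lambda^\dagger X$. Let $\mathcal E$ be the event that $X\in\operatorname{range}\Lambda$ and $p\le1/(2H)$. Then

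$$
\mathbb E[p\mathbf 1_{\mathcal E}]\le\frac{3d}{2m},\qquad \Pr(\mathcal E^c)\le\frac{3dH}m.
$$

*Proof.* Let $\chi=X^\top(\Lambda+XX^\top)^\dagger X$. The leverages of the $m+1$ vectors are exchangeable and sum to at most $d$, so $\mathbb E\chi\le d/m$. If $X\notin\operatorname{range}\Lambda$, then $\chi=1$. Otherwise $\chi=p/(1+p)$. Hence $p\le\frac32\chi$ on $\mathcal E$, and $\chi\ge1/(2H+1)\ge1/(3H)$ on $\mathcal E^c$. ∎

**Lemma 2 (Random groups).** Let $a_1,\dots,a_N\in[0,b]$ have mean $\bar a$. Let $\bar a_G$ be their mean over a uniformly random group of size $g$. Each of the following fails with probability at most $e^{-\iota}$:

$$
\bar a_G\le2\bar a+b\iota/g,\qquad \bar a\le2\bar a_G+2b\iota/g.
$$

*Proof.* Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). Thus $\mathbb Ee^{tg\bar a_G/b}\le\exp((e^t-1)g\bar a/b)$. Apply Markov's inequality with $t=1$ and $t=-1$, using $e-1\le2$ and $1-e^{-1}\ge1/2$. ∎

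## C Proof of Proposition 1

Let $\xi=1/(2NHT)$. The bounded functions of the form $\phi_h^\top\omega$ form a space of dimension at most $d$ under the supremum norm. Its ball of radius $H$ has a $\xi$-net of size at most $(1+2H/\xi)^d$. For each tuple $(f_1,\dots,f_H)$ of net points, put one greedy policy in $\Theta_{\rm lin}$. A measurable one exists by compactness and continuity in the action. This gives the size bound.

Let $G$ be the group. The average $\bar Q_h$ of the optimal action values $Q^*_{ih}$ over $G$ lies in the ball. Choose $f_h$ within $\xi$ of it. Because some action is optimal for all of $G$, the action $a$ chosen by $f_h$ at $s$ satisfies

$$
\frac1{|G|}\sum_{i\in G}\big(V^*_{ih}(s)-Q^*_{ih}(s,a)\big)=\max_{a'}\bar Q_h(s,a')-\bar Q_h(s,a)\le2\xi.
$$

Each summand is nonnegative, hence at most $2N\xi$. By the performance difference identity, each agent in $G$ loses at most $2NH\xi=1/T$. ∎

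## D Key Lemmas

### D.1 Local Estimation

Fix one round of $\mathsf{Evaluate}$ and condition on the past. Let $\mathcal F_h$ be generated by all recorded pairs, of all agents and steps, together with the recorded responses at steps up to $h$. An agent records only one transition per episode. So, given $\mathcal F_0$, all recorded responses are independent and have their usual laws.

Fix an agent and a policy $\pi$, and drop the agent's index. Define population versions of (1) by $v^b_{H+1}=0$ and

$$
q_h^b=\begin{cases}r_h+P_hv^b_{h+1}&\text{on }\mathcal K_h,\\ b(H-h+1)&\text{off }\mathcal K_h,\end{cases}\qquad v_h^b(s)=\mathbb E_{a\sim\pi_h(s)}q_h^b(s,a).
$$

These functions are $\mathcal F_0$-measurable. Backward induction gives

$$
0\le v_h^0\le V_h^\pi\le v_h^1\le H-h+1,\qquad v_1^1(s_1)-v_1^0(s_1)\le H\sum_h\Pr{}^{\pi}(x_h\notin\mathcal K_h),\tag{3}
$$

where $(x_h)$ is a fresh trajectory of $\pi$.

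**Lemma 3 (Error identity).** For $b\in\{0,1\}$,

$$
\hat v_1^b(s_1)-v_1^b(s_1)=\sum_{h,j}w_{hj}\xi^b_{hj},\qquad \xi^b_{hj}=R_{hj}+v^b_{h+1}(s'_{hj})-(r_h+P_hv^b_{h+1})(x_{hj}).
$$

The weight $w_{hj}$ is $\mathcal F_{h-1}$-measurable. Given $\mathcal F_{h-1}$, the variables $\xi^b_{hj}$ are independent across agents and $j$, are centered, and have variance at most $H^2$.

*Proof.* Drop $b$. By Assumption 1, $r_h+P_hv_{h+1}=\phi_h^\top\omega_h$ for some $\omega_h$. Then $\hat v_h-v_h=\psi_h^\top(\hat\omega_h-\omega_h)$. Put $E_h=z_h^\top(\hat\omega_h-\omega_h)$ and $E_{H+1}=0$, so that $E_1$ is the error. Since $z_h\in\operatorname{range}\Lambda_h$, we have $\sum_jw_{hj}\phi_{hj}=z_h$. Therefore

$$
E_h=\sum_jw_{hj}\big(R_{hj}+\hat v_{h+1}(s'_{hj})-\phi_{hj}^\top\omega_h\big)=\sum_jw_{hj}\xi_{hj}+E_{h+1}.
$$

Sum over $h$. Measurability follows from (2). The standard deviation of $\xi_{hj}$ is at most $1+(H-1)/2\le H$. ∎

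**Lemma 4 (On-policy variance and bias).** Draw $u\sim\rho$ independently of the round's data, and let $\pi=\pi_{u_i}$. Then

$$
\mathbb EW\le3dH/m,\qquad \mathbb E[v_1^1(s_1)-v_1^0(s_1)]\le3dH^3/m.
$$

*Proof.* First fix $\pi$. From (2), $\sum_jw_{hj}^2=\|z_h\|_h^2$. Also $\|\psi_h(s)\|_h^2\le1/(2H)$. Hence $\|z_{h+1}\|_{h+1}\le\sqrt m\,\|z_h\|_h$, and $W$ is bounded.

Fix $h$. For $k\le h$ define

$$
f_k(s)=\mathbb E^\pi\big[\mathbf 1\{x_k\in\mathcal K_k,\dots,x_h\in\mathcal K_h\}\,\phi_h(x_h)\mid s_k=s\big].
$$

These functions are bounded and $\mathcal F_0$-measurable, and $\|f_k(s)\|_h^2\le1/(2H)$. For $k<h$, Assumption 1 gives a matrix $B_k$ with $P_kf_{k+1}=B_k\phi_k$. Setting $B_h=I$, we have $f_k=B_k\psi_k$ for all $k\le h$.

The vectors $y_k=B_kz_k$ satisfy $y_1=f_1(s_1)$, $y_h=z_h$ and

$$
y_{k+1}-y_k=\sum_jw_{kj}\big(f_{k+1}(s'_{kj})-P_kf_{k+1}(x_{kj})\big).
$$

Given $\mathcal F_{k-1}$, the summands are independent and centered. By orthogonality and Jensen's inequality,

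$$
\mathbb E\big[\|z_h\|_h^2\mid\mathcal F_0\big]\le\mathbb E^\pi\big[\mathbf 1\{x_h\in\mathcal K_h\}\|\phi_h(x_h)\|_h^2\big]+\frac1{2H}\mathbb E[W\mid\mathcal F_0].
$$

Summing over $h$ and rearranging gives

$$
\mathbb E[W\mid\mathcal F_0]\le2\sum_h\mathbb E^\pi\big[\mathbf 1\{x_h\in\mathcal K_h\}\|\phi_h(x_h)\|_h^2\big].
$$

Now draw $u\sim\rho$. Then $x_{h1},\dots,x_{hm},x_h$ are i.i.d. Apply Lemma 1 to the last display and to (3). ∎

### D.2 Uniform Evaluation

**Lemma 5.** $\mathsf{Evaluate}(G,\mathcal U,\alpha)$ plays only assignments from $\mathcal U$. Its length in episodes lies between $1/2$ and $1$ times $C(1/(g\alpha^2)+1/\alpha)$. With probability at least $1-e^{-\iota}$ given the past, $|\hat V(u)-V_G(u)|\le\alpha$ for all $u\in\mathcal U$.

*Proof.* The length is $KHm$, which gives the stated bounds.

*One round.* Let $V^b(u)$ be the group average of $v_1^b(s_1)$. By (3), $V^0(u)\le V_G(u)\le V^1(u)$. Put $W_0=30dH/m$. Call the round *bad for $u$* if $\bar W(u)\le W_0$ and $|\hat V^b(u)-V^b(u)|>\alpha/4$ for some $b$.

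Let $A_h\in\mathcal F_{h-1}$ be the event that $\frac1g\sum_i\sum_{k\le h}\sum_j(w^{(i)}_{kj})^2\le W_0$. By Lemma 3, the martingale sum

$$
\frac1g\sum_h\mathbf 1_{A_h}\sum_{i,j}w_{hj}^{(i)}\xi_{hj}^{(i),b}
$$

has second moment at most $H^2W_0/g$. It equals $\hat V^b(u)-V^b(u)$ whenever $\bar W(u)\le W_0$. By Chebyshev's inequality,

$$
\Pr(\text{bad for }u)\le\frac{960\,dH^3}{mg\alpha^2}\le\frac1{32}.\tag{4}
$$

If $u$ is covered and the round is not bad for $u$, then

$$
\hat V^0(u)-\alpha/4\le V_G(u)\le\hat V^1(u)+\alpha/4\le\hat V^0(u)+\alpha.\tag{5}
$$

If $u$ is not covered, then $\bar W(u)>W_0$, or $V^1(u)-V^0(u)>\alpha/4$, or the round is bad for $u$. For $u\sim\rho$, Lemma 4, Markov's inequality and (4) bound the total probability of these events by

$$
\frac1{10}+\frac{12dH^3}{m\alpha}+\frac1{32}<\frac15.
$$

*All rounds.* A round multiplies the potential $\sum_ue^{-n(u)}$ by $1-(1-e^{-1})\rho(\text{covered})$. This factor has conditional expectation at most $1/2$. So the final potential has expectation at most $|\mathcal U|2^{-K}$. The probability that some $u$ is covered in at most $K/2$ rounds is therefore at most $|\mathcal U|2^{-K}e^{K/2}\le|\mathcal U|e^{-K/6}$.

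By (4), the probability that some $u$ has at least $K/4$ bad rounds is at most $|\mathcal U|2^K32^{-K/4}\le|\mathcal U|e^{-K/6}$.

Outside these two events, (5) holds in a strict majority of the rounds that cover $u$. The median is then accurate to $\alpha$. Finally, $2|\mathcal U|e^{-K/6}\le e^{-\iota}$. ∎

### D.3 Elimination and Improvement

In this subsection, assume that all calls to $\mathsf{Evaluate}$ are accurate. The *cost* of a routine is the sum of the gaps of the policies played, over its episodes and over the agents in its group.

**Lemma 6.** Let $\delta^*=\min_{u\in\mathcal U}\delta_G(u)$. The map returned by $\mathsf{Eliminate}(G,\mathcal U,\alpha)$ satisfies

$$
\delta_G(\mathsf r(u))\le\min\{\delta_G(u),\ \delta^*+\alpha\}\quad\text{for all }u\in\mathcal U.
$$

Its length is $L=O(C/(g\alpha^2)+C/\alpha)$, and its cost is at most $Lg\delta^*+256C/\alpha+16gC\ell$.

*Proof.* Call $\delta_G(u)-\delta^*$ the excess of $u$. Every excess is at most $H\le\eta_0$, which settles the case $\ell=0$.

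At stage $k$, estimated differences are accurate to $\eta_k/4$. So a best assignment survives, every survivor has excess at most $3\eta_k/4$, and every discarded assignment has excess greater than $\eta_k/4\ge\alpha/4$. The empirical best of the last stage has excess at most $\alpha/4$. This proves the first claim.

Stage $k$ lasts at most $C(64/(g\eta_k^2)+8/\eta_k)$ episodes and plays assignments of excess at most $2\eta_k$. Summing over $k$ gives the length and cost. ∎

**Lemma 7.** The assignment $\nu=\mathsf{Improve}(G,\mu,\kappa,\alpha)$ satisfies $\delta_i(\nu_i)\le\kappa$ for all $i\in G$, as well as $\delta_G(\nu)\le\delta_G(\mu)$ and

$$
\delta_G(\nu)\le\alpha+\frac1g\sum_{i\in G}\min\{\delta_i(\theta),\kappa\}\quad\text{for all }\theta\in\Theta.
$$

Its length is $L=O\big(C(\kappa^{-2}+(g\alpha^2)^{-1}+\alpha^{-1})\big)$. Its cost is at most

$$
Lg\,\delta_G(\mu)+O\big(gC/\kappa+C/\alpha+gC\log(2H/\alpha)\big).
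$$

*Proof.* In the local step $\delta^*=0$, so Lemma 6 gives $\delta_i(\mathsf r_i(\theta))\le\min\{\delta_i(\theta),\kappa\}$. Thus every coordinate of every assignment in $\mathcal U$ has gap at most $\kappa$, and $\delta_G(\mu')\le\delta_G(\mu)$.

In the group step, $\delta^*$ is at most both $\delta_G(\mu')$ and $\frac1g\sum_i\min\{\delta_i(\theta),\kappa\}$. Apply Lemma 6 again, and add the lengths and costs of the two steps. ∎

## E Proof of Theorem 1

Fix $\theta$ and $\kappa$ attaining the minima in the theorem. Write

$$
\Psi(x)=\frac1N\sum_i\min\{\delta_i(\theta),x\},\qquad \mathcal R=\sqrt{CT/N}+C/\kappa+T\Psi(\kappa)\ge C.
$$

Let $\Psi_G$ be the corresponding average over a group $G$. Put $n_e=C4^e$, and let $D_e=\delta_{[N]}(\mu)$ after epoch $e$. Epoch 0 is the initialization. Gaps are nonnegative, so for the regret bound we may let the last epoch run to completion.

**Step 1: parameters.** In epoch $e$, write $n=n_e=C/\tau^2$. We have $4^J\le N$, $2^J\le1/\tau$ and $2^J\ge\min\{1/\tau,\sqrt N/2\}$. Hence

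$$
\tau^2\le\alpha_j\le\kappa_j\le1,\qquad 2^{J+j}\le g_j\le2^{j-J+1}N,\qquad C/\kappa_j=n\alpha_j,\tag{6}
$$

$$
C\le n\alpha_J\le C+2\sqrt{Cn/N}.\tag{7}
$$

By (6) and Lemmas 5 and 7, each call in Algorithm 1 lasts $O(n)$ episodes. So the epoch lasts $O(\iota n)$ episodes. It lasts at least $n$, because level 0 includes a single-agent evaluation to accuracy $\tau/8$.

Therefore an epoch $e\ge2$ starts only if $n_{e-1}\le T$. There are at most $1+\log_4T$ epochs. In each of them $n\le4\max\{C,T\}$ and $\tau^2\ge1/(4T)$, so every elimination has $O(\log(2HT))$ stages. Only group evaluations require communication. There are $O(\iota^3)$ of these, with $K$ rounds each, which proves the communication bound.

**Step 2: the good event.** Suppose all earlier evaluations were accurate. By Lemmas 6 and 7, at the start of an epoch each $\delta_i(\mu_i)$ is at most the previous epoch's largest tolerance (which is 1 for epoch 0). This is at most $2\kappa_J$. By (6), $\kappa_J/g_j\le\alpha_j$. Writing $D=D_{e-1}$, Lemma 2 gives

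$$
\delta_{G_j}(\mu)\le2D+2\iota\alpha_j,\qquad D\le2\delta_{G_j}(\mu)+4\iota\alpha_j,\qquad \Psi_{G_j}(\kappa_j)\le2\Psi(\kappa_j)+\iota\alpha_j,\tag{8}
$$

each with conditional failure probability at most $e^{-\iota}$.

The run contains $O(N\log^3(2NHT))$ evaluations and inequalities (8). For large $c_0$, they all succeed with probability at least $1-\beta$. We work on this event.

**Step 3: what a pilot certifies.** If level $j$ passes, then $\delta_{G_j}(\mu)\ge6\iota\alpha_j-2\alpha_j\ge4\iota\alpha_j$. By (8), $D\ge\alpha_j$. In all cases, therefore,

$$
\alpha_{\hat\jmath}\le D+\alpha_J.\tag{9}
$$

If level $j$ fails, Lemma 7 and (8) give

$$
\delta_{G_j}(\mu)\le\delta_{G_j}(\nu_j)+8\iota\alpha_j\le2\Psi(\kappa_j)+10\iota\alpha_j.
$$

Hence $D\le4\Psi(\kappa_j)+24\iota\alpha_j$.

**Step 4: the new assignment.** Every level $j<\hat\jmath$ failed, and $D_e\le D$ by Lemma 7. For $j\ge\hat\jmath$, Lemma 7 gives $D_e\le\Psi(\kappa_{\hat\jmath})+\alpha_J\le\Psi(\kappa_j)+\alpha_j$. So

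$$
D_e\le4\Psi(\kappa_j)+24\iota\alpha_j\quad\text{for all }j=0,\dots,J.
$$

If $\kappa<\tau$, take $j=0$. Then both $\Psi(\kappa_0)$ and $\alpha_0$ are at most $\tau\le\tau^2/\kappa$. Otherwise take the largest $j$ with $\kappa_j\le\kappa$. Then $\Psi(\kappa_j)\le\Psi(\kappa)$ and $\alpha_j\le\alpha_J+2\tau^2/\kappa$. In both cases, (7) yields

$$
n_eD_e=O(\iota\mathcal R)\quad\text{whenever }n_e\le T.\tag{10}
$$

The same bound always holds for $e=0$, since $n_0D_0\le C$.

**Step 5: the cost of an epoch.** Idle agents play $\mu$. The comparison of $\mu$ with $\nu_j$ costs no more than playing $\mu$, because $\delta_{G_j}(\nu_j)\le\delta_{G_j}(\mu)$. So the epoch's total cost is at most $O(\iota n)\cdot ND$ plus the $O(\cdot)$ cost terms of Lemma 7.

For the pilots, (6) and (7) give

$$
g_jC/\kappa_j\le2Nn\alpha_J,\qquad C/\alpha_j\le4^Jn\alpha_J\le Nn\alpha_J,\qquad \sum_jg_jC\le4Nn\alpha_J.
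$$

For the final call, (9) gives $NC/\kappa_{\hat\jmath}\le Nn(D+\alpha_J)$, and the other terms are bounded as above. The epoch's cost per agent is therefore

$$
O\big(\iota\,n_e(D_{e-1}+\alpha_J)\big)=O(\iota^2\mathcal R).
$$

Here we used $n_e=4n_{e-1}$ with (10), and $n_e\le4\max\{C,T\}$ with (7). The initialization costs $O(\iota C)$ per agent. Summing over the $O(\iota)$ epochs proves the theorem. ∎

## F Proof of Corollaries 1 and 2

For $\Theta_{\rm lin}$ we have $C=\widetilde O(d^2H^5)$. By Proposition 1, comparing with the true optimal policies adds at most 1 to the regret.

For Corollary 1, Proposition 1 gives a policy with gap at most $1/T$ for all but $k$ agents. Take $\kappa=\min\{1,\sqrt{CN/((k+1)T)}\}$. The expression in braces in Definition 1 is then at most $C+1+2\sqrt{C(k+1)T/N}$.

For Corollary 2, the simulation lemma shows that a policy's values for two agents differ by at most $\eta=H\epsilon_r+H^2\epsilon_p$. The best policy in the class for agent 1 thus has all gaps at most $2\eta$. Taking $\kappa=1$ gives $C+2\eta T$. Taking $\kappa=\min\{1,\sqrt{C/T}\}$ gives at most $C+2\sqrt{CT}$. ∎

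## G Proof of Theorem 2

We use one state and give zero reward after the first step, so each MDP is a linear bandit. We first build bandits in which testing whether a given arm is optimal is as hard as learning. Related single-agent questions are studied by Lee et al. (2023) and in arXiv:2612.11476. Lemma 8 serves only as a tool, and we claim no priority for it.

### G.1 Construction

Let $p=d-1$ and $\gamma=\mathcal N(0,I_p/p)$. For a small absolute constant $c_1\le1/2$ and all large $p$, there are sets $\mathcal C_0,\mathcal C_1\subset\mathbb R^p$, each of size $M=\lceil e^{c_1p}\rceil$, with two properties.

1. Every point $y$ of their union has $\|y\|^2\in[3/4,5/4]$, and any two of the $2M$ points satisfy $|\langle y,y'\rangle|\le1/4$.
2. For every polynomial $q$ of degree at most 2, the fraction of either set lying in $\{q>0\}$ is within $\zeta=O(p/\sqrt M)$ of $\gamma(q>0)$.

To see this, draw the points independently from $\gamma$. Each condition in property 1 fails with probability $e^{-\Omega(p)}$ by Bernstein's inequality, so a union bound applies for small $c_1$. The sets $\{q>0\}$ have VC dimension $O(p^2)$. Their expected uniform deviation is therefore $O(p/\sqrt M)$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, both properties hold with positive probability.

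The arms are a *safe* arm with feature $(3/2,0)$ and the *risky* arms $a\in\mathcal C_1$ with features $(1,a)$. Let $\Theta$ be the set of arms. An environment has parameter $\frac\Delta3(1,y)$, with $\Delta\in(0,1]$ and $y\in\mathcal C_0\cup\mathcal C_1$, and standard Gaussian noise. All mean rewards lie in $[0,1]$. By property 1:

- If $y\in\mathcal C_0$, the safe arm is optimal and every risky arm has gap at least $\Delta/12$.
- If $y\in\mathcal C_1$, the safe arm has gap between $\Delta/12$ and $\Delta/4$.

### G.2 Indistinguishability

**Lemma 8.** Let $c_2=c_1/64$. Consider a randomized adaptive learner that makes at most $c_2p^2/\Delta^2$ risky pulls. For large $p$, the laws of its transcript under $y\sim\mathrm{Unif}(\mathcal C_0)$ and $y\sim\mathrm{Unif}(\mathcal C_1)$ are within total variation $1/2$.

*Proof.* Let $P_y$ be the law of the transcript for $y\in\mathbb R^p$. Let $Q=\int P_y\,\gamma(dy)$ and $Z_y=dP_y/dQ$. For each transcript, $\log Z_y$ is a polynomial of degree at most 2 in $y$.

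Under $y\sim\gamma$, the posterior is Gaussian with precision $pI+\frac{\Delta^2}9\sum_ta_ta_t^\top$, where the $a_t$ are the risky arms pulled. The mutual information is therefore

$$
\mathbb E\log Z_y=\frac12\mathbb E\log\det\Big(I+\frac{\Delta^2}{9p}\sum_ta_ta_t^\top\Big)\le c_2p.
$$

Since $z\log(1/z)\le1$, the negative part of $\log Z_y$ has expectation at most 1. Put $b=c_1p/4$. Under the joint law of $y\sim\gamma$ and the transcript, $\Pr(Z_y>e^b)\le(c_2p+1)/b\le1/8$ for large $p$.

Let $\mathcal C$ be either set. Integrating property 2 over thresholds in $(0,e^b)$ gives, for every transcript,

$$
\mathbb E_{y\sim\mathcal C}Z_y\ge\mathbb E_{y\sim\gamma}\min\{Z_y,e^b\}-e^b\zeta.
$$

As $\mathbb E_{y\sim\gamma}Z_y=1$, the total variation distance from the $\mathcal C$-mixture to $Q$ is

$$
\mathbb E_Q\big(1-\mathbb E_{y\sim\mathcal C}Z_y\big)_+\le\mathbb E_Q\mathbb E_{y\sim\gamma}(Z_y-e^b)_++e^b\zeta\le\frac18+O(pe^{-c_1p/4})\le\frac14.
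$$

The triangle inequality finishes the proof. ∎

**Lemma 9.** Suppose $k$ agents share the parameter $y$, and the other agents' parameters have a fixed law independent of $y$. Let $R_0$ and $R_1$ be the total expected regret of these $k$ agents when $y$ is uniform on $\mathcal C_0$ and on $\mathcal C_1$. For an absolute constant $c_3\in(0,1]$,

$$
R_0\ge c_3\min\{d^2/\Delta,\ kT\Delta\}\qquad\text{or}\qquad R_1\ge c_3kT\Delta.
$$

*Proof.* Let $n=\min\{c_2p^2/\Delta^2,kT/2\}$. Let $E$ be the event that the $k$ agents make more than $n$ risky pulls in total. A single learner can decide $E$ with at most $n$ risky pulls, by simulating the other agents and the safe arm. By Lemma 8, $\Pr_0(E)\ge1/4$ or $\Pr_1(E^c)\ge1/4$.

In the first case, $R_0\ge n\Delta/48$. In the second, $R_1\ge kT\Delta/96$, because at least $kT/2$ pulls are safe on $E^c$. ∎

### G.3 Completing the Proof

**Part (a).** Apply Lemma 9 with $k=N$ and $\Delta=d/\sqrt{NT}$. These homogeneous populations lie in $\mathcal P(0)\subseteq\mathcal P(\delta)$, so $R\ge c_3d\sqrt{T/N}$.

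Next let $F(x)$ be the fraction of indices with $\delta_i\ge x$. Fix $\Delta\in(0,1]$ with $F(\Delta)>0$. Split the agents into $NF(\Delta)$ blocks, each of size at most $2/F(\Delta)$. Independently in each block, with probability $1/2$, mark one uniformly chosen agent. Draw the parameters independently, from $\mathcal C_1$ for marked agents and from $\mathcal C_0$ for the others. The safe arm's profile shows that the population lies in $\mathcal P(\delta)$.

Fix an agent. Its block has no mark with probability $1/2$, and the agent is marked with probability at least $F(\Delta)/4$. The other agents' parameters have the same law given either event. Applying Lemma 9 with $k=1$ to each agent gives

$$
R\ge\frac{c_3}4\min\{d^2/\Delta,\ F(\Delta)T\Delta\}.\tag{11}
$$

This also holds when $F(\Delta)=0$.

Put $R'=4R/c_3+d^2$ and $\kappa=d^2/R'\le1$. For $\Delta\le\kappa$ we have $d^2/\Delta>4R/c_3$, so (11) forces $F(\Delta)T\Delta\le R'$. Splitting the integral at $1/T$,

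$$
\frac TN\sum_i\min(\delta_i,\kappa)=T\int_0^\kappa F(x)\,dx\le1+R'\log T.
$$

Hence $\mathcal R_{d^2}(\delta)\le R/c_3+R'+1+R'\log T=O((R+d^2)\log T)$.

**Part (b).** Take $\Delta=c_3d^2/(2B)\le1$ and draw all parameters independently from $\mathcal C_0$. Some agent has expected regret $R_0\le B$. If $B\le c_3d\sqrt T/2$, then $c_3\min\{d^2/\Delta,T\Delta\}\ge2B$. The second alternative of Lemma 9 must therefore hold for this agent, which gives $R_1\ge c_3^2d^2T/(2B)$. ∎

## H Proof of Theorem 3

The assumption provides a function $F(x,z)\in\{0,1\}$ with an efficiently sampled key $x$ and input $z\in\{0,1\}^\lambda$. It is computed by uniform fan-in-two circuits of depth $O(\log\lambda)$ in $(x,z)$. No polynomial-time oracle algorithm distinguishes $F(x,\cdot)$ from a random function with non-negligible advantage.

By Barrington (1989), $F$ is computed by a width-five branching program of length $L=\mathrm{poly}(\lambda)$, constructible in polynomial time. Each instruction reads one prescribed bit of $(x,z)$ and permutes the five states accordingly. The final state determines the output.

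**The population.** Let $H=L+1$, and identify $i\in[N]$ with its binary expansion. The first $L$ steps of agent $i$'s MDP execute the program with $z=i$, except that each instruction that reads a key bit reads the agent's action instead. These steps give no reward.

Let $\Delta$ be a power of two in $[1/(16\sqrt T),1/(8\sqrt T)]$, and let $y_i=F(x,i)$. The last reward is Bernoulli. Its mean is $1/2+\Delta$ if the program's output equals $y_i$, and $1/2-\Delta$ otherwise.

The policy that plays the true key bits is optimal for every agent. An algorithm's expected regret is therefore $2\Delta Tq$, where $q$ is the probability that the output differs from $y_i$ for a uniformly random agent $i$ and episode.

**Random labels.** Suppose instead that the $y_i$ are independent fair bits. Fix $i$ and the other labels. Only agent $i$'s $T$ final rewards have laws that depend on $y_i$. The two laws of the whole history thus have Kullback–Leibler divergence at most

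$$
T\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16T\Delta^2\le\frac14.
$$

By Pinsker's inequality, any bit computed from the history differs from $y_i$ with probability at least $(1-8^{-1/2})/2>0.3$. So $q>0.3$ with random labels.

**Reduction.** A distinguisher queries its oracle at $1,\dots,N$ and simulates the algorithm with the answers as labels. It reports whether a random agent's output in a random episode differs from that agent's label. This takes polynomial time.

By pseudorandomness, $q\ge1/4$ for a random key and all large $\lambda$. For some key, the expected regret is then at least $\Delta T/2\ge\sqrt T/32$. ∎
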